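# What Fair Bets Reveal: Precision and Memory of Order $n^{d+1}$ in Typical POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must an agent know in order to say, of each event $n$ steps ahead, only whether it is more likely than not? Such *fair bets* can fail to identify the predictive state, and existing bounds give at best exponentially small error when they succeed. We determine their resolution in typical environments. Consider finite POMDPs of a fixed size with positive entries and $d$ free parameters, and tests that repeat each action in sufficiently many runs. For all but an arbitrarily small fraction of these environments, optimal fair bets at a given history determine the law of the next $n$ observations to total variation $\exp(-\Theta(n^{d+1}))$, and no better. For stochastic policies with average regret $\bar\delta$ on an explicit distribution of fair bets, predictions can be recovered with mean squared error $O(\bar\delta)+\exp(-\Omega(n^{d+1}))$, without external lotteries or knowledge of the model class. The same exponent governs memory. In typical environments with at least two latent states, betting optimally $n$ steps ahead, with high probability under random exploration, takes a window of $\Theta(n^{d+1})$ past steps. The restriction to typical environments is necessary: with rational parameters, the resolution is only $\exp(-\Theta(n))$.

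## 1 Introduction

How precisely must an agent predict, and how far back must it remember, to take the right side of every even-odds bet on its next $n$ observations?

Nayebi (2026) derives selection theorems from such bets. His Proposition 1 exhibits two POMDPs with different predictions and identical optimal bets. His recovery theorem therefore enlarges the task family, comparing each test with external lotteries of known probability. This leaves open what the original fair bets force in an ordinary noisy environment.

An exponential law is the natural guess. Individual futures have exponentially small probability, so one expects the bets to resolve predictions down to that scale. The filter forgets exponentially fast, so one then expects a memory of $O(n)$ steps to suffice. We show that both expectations fail in typical environments.

**Our contribution.** We study POMDPs with positive entries and $d$ free parameters, tested along action sequences that use each action in linearly many runs. Outside an arbitrarily small fraction of environments:

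1. Predictive laws further apart than $\exp(-cn^{d+1})$ demand opposite fair bets, with margin and probability proportional to their distance (Theorem 1).
2. Low average regret on fair bets gives predictive-state recovery down to that scale (Theorem 2).
3. The exponent $n^{d+1}$ is optimal up to constants (Theorem 3).
4. With at least two latent states, an optimal agent's memory is sensitive to each observation in the last $cn^{d+1}$ steps. Under random exploration, the last $Cn^{d+1}$ steps suffice with high probability (Theorem 4).

For two latent states, two actions and two observations, $d=6$. Betting optimally $n$ steps ahead then typically takes a window of order $n^7$. Informally:

> In a typical noisy environment, each additional free parameter raises by one the exponent of what an optimal bettor must know.

## 2 Related Work

For fully observed transitions, Richens et al. (2025) and Nayebi (2026) recover models from depth-$n$ goals at rate $n^{-1/2}$. Cifuentes (2026) obtains $O(\log n/n)$ for deterministic agents.

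The closest result under partial observability is due to Goyal and Yadav (2027). They build approximate lotteries from parities of observations. For deterministic agents with worst-case regret $\delta$ and positive emissions, they recover predictions with asymptotic error $\delta/(2-\delta)$. Their finite-horizon comparison of compatible models has remainder $e^{-cn}$. Their goals differ from fair bets, and their results hold in every environment satisfying their assumptions. We give a sharp superexponential rate in typical environments, and allow stochastic policies and average regret.

An optimal table of fair bets is a weighted majority game whose players are the possible futures. Kurz (2018) shows that such a game determines its weights to within a constant times the largest weight, and that this is optimal in the worst case. For our laws, that bound is $e^{-cn}$. On the memory side, Sharan et al. (2018) show that short windows suffice for small average prediction error. Theorem 4 identifies the window at which *all* depth-$n$ bets become optimal.

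The proofs borrow several classical ideas. Extracting scalars from matrix products with Capelli polynomials goes back to Razmyslov (1974). Controlling random sums by the distance of their weights from a lattice follows Halász (1977) and Rudelson and Vershynin (2008), and our smoothing argument is in the style of Stone (1965). Our random events are a tilted form of the random coalitions of Owen (1972). The exponent $d+1$ is known as the transcendence type of almost every point (Amoroso, 1990; Mikhailov, 2007). That result limits how small integer polynomials can be at a point. We need, and prove, the complementary statement that their values leave no large gaps in scale.

## 3 Notation and Constants

**Environments.** There are $k$ latent states, a finite action set $\mathcal A$, and a finite observation set $\mathcal O$ with $|\mathcal O|\ge2$. Let $T_a$ be the transition matrices and $Z_o=\operatorname{diag}(Z(o\mid x))_x$. Fix a positive initial distribution $\mu_0$. We treat two classes.

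- *Partially observed:* all transition and observation probabilities are positive, and $d=|\mathcal A|k(k-1)+k(|\mathcal O|-1)$.
- *Fully observed:* $k\ge2$, the observation is the state, all transition probabilities are positive, and $d=|\mathcal A|k(k-1)$.

Omitting one entry from each probability row gives an open parameter set $\Theta\subset\mathbb R^d$, with normalized Lebesgue measure $\operatorname{vol}$. Let $\zeta=\zeta(\theta)$ be the smallest of the probabilities required to be positive.

Write $H_{a,o}=T_aZ_o$, and write $H_w$ for the product along a word $w$ under prescribed actions. After a history $h=(o_0,a_0,\dots,o_t)$ with belief $b$, the actions $\alpha\in\mathcal A^n$ induce the law
$$p(w)=bH_w\mathbf 1,\qquad w\in\Omega:=\mathcal O^n .$$

**Fair bets.** We use the betting model of Nayebi (2026). On a test $(\alpha,W)$, with $W\subseteq\Omega$, a possibly stochastic policy $\pi$ bets on $W$ or its complement. If the law is $p$ and $\pi$ takes the worse side with probability $f$, its normalized regret is
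$$\delta_W(\pi;p)=f\,\frac{4m}{1+2m},\qquad m=\left|p(W)-\tfrac12\right|.$$
An event $W$ *separates* $p$ and $p'$ with margin $\gamma$ if one law gives it probability at least $\frac12+\gamma$ and the other at most $\frac12-\gamma$. Any single betting rule then satisfies
$$\delta_W(\pi;p)+\delta_W(\pi;p')\ge2\gamma. \tag{1}$$
A policy is *$M$-based* if its bets depend on $h$ only through a memory $M(h)$.

**Rich action sequences.** Appendix A fixes an integer $L$ depending only on the class and its sizes. A sequence $\alpha\in\mathcal A^n$ is *$\rho$-rich* if, for each action, it contains at least $\rho n$ disjoint runs of $L$ copies of that action. Any test of depth at most $n/2$ extends to a rich test: append each action $\lfloor n/(2|\mathcal A|)\rfloor$ times in succession, pad to length $n$, and ignore the added observations. This gives $\rho=1/(4|\mathcal A|L)$ for large $n$.

**Random events.** For a target event $A\subseteq\Omega$, define a distribution $D_A$ on events. Draw $t$ uniformly from $[\frac18,\frac58]$. Then include each $w\in\Omega$ in $W$ independently with probability
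$$t+\tfrac14\mathbf 1_A(w).$$
This distribution does not depend on the environment.

Throughout, $c_0>0$ is one absolute constant. Other constants $c,C>0$ may change from line to line and never depend on $n$.

## 4 Predictive-state recovery from fair bets

Our first result bounds how often random events expose a difference between two predictive laws. The competing law is arbitrary.

**Theorem 1 (Distinct predictions ⇒ opposite fair bets).** *Fix either class and $\rho,\varepsilon>0$. There are $c>0$ and $n_0$ such that, for each $n\ge n_0$, some set $\Theta_n\subseteq\Theta$ of volume at least $1-\varepsilon$ has the following property with*
$$\eta_n=\exp(-cn^{d+1}).$$
*Let $\theta\in\Theta_n$, let $h$ be any history, let $\alpha\in\mathcal A^n$ be $\rho$-rich, and let $p$ be the resulting law. For any law $p'$ on $\Omega$ and any $A\subseteq\Omega$, put*
$$r=\max\{|p(A)-p'(A)|,\ \|p-p'\|_2\}.$$
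*If $r\ge\eta_n$, then*
$$\Pr_{W\sim D_A}\big[W\text{ separates }p,p'\text{ with margin }c_0r\big]\ge c_0r .$$
*For almost every $\theta$, the same conclusion holds for all large $n$ with $\eta_n=\exp(-c(\theta,\rho)(n/\log n)^{d+1})$.*

The proof has three parts. Integer combinations of word probabilities realize polynomials in $d$ algebraically independent functions of $\theta$ (Appendix A). The values of these polynomials typically reach every scale down to $\eta_n$, which keeps $p$ away from every lattice of coarser mesh (Appendix B). Random event probabilities consequently vary smoothly at these scales (Appendix C).

Theorem 1 yields a decoder. Given the policy's bets at $h$ and a target $(\alpha,A)$, choose
$$\hat p\in\operatorname*{argmin}_{p'\in\Delta(\Omega)}\ \mathbb E_{W\sim D_A}\,\delta_W(\pi;p').$$
The minimum exists by continuity. The decoder uses neither $k$ nor the fact that the environment is a POMDP.

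**Theorem 2 (Stochastic policies + average regret ⇒ recovery without lotteries).** *Let $\theta,n,\eta_n$ be as in either alternative of Theorem 1. Draw $(h,\alpha,A)$ from any distribution supported on $\rho$-rich $\alpha\in\mathcal A^n$. If*
$$\mathbb E_{h,\alpha,A}\,\mathbb E_{W\sim D_A}\,\delta_W(\pi;p)\le\bar\delta,$$
*then*
$$\mathbb E_{h,\alpha,A}\big(\hat p(A)-p(A)\big)^2\le c_0^{-2}\bar\delta+\eta_n^2 .$$

For comparison, Theorem 3 of Nayebi (2026) gives $2\bar\delta+1/(4K^2)$ using $K$ external lotteries. In typical environments, fair bets thus give the guarantee of $\exp(cn^{d+1})$ lotteries, up to an absolute factor.

To state optimality, define the *resolution* $\operatorname{Res}_n(\delta)$ at $(\theta,h,\alpha)$. It is the supremum of $\operatorname{TV}(p,p')$ over all laws $p'$ for which one policy has regret at most $\delta$ on every test $(\alpha,W)$ under both $p$ and $p'$.

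**Theorem 3 (Resolution of fair bets).** *Let $\delta\in[0,1]$.*

1. *In either alternative of Theorem 1, $\operatorname{Res}_n(\delta)\le c_0^{-1}\delta+\eta_n$.*
2. *Always, $\operatorname{Res}_n(\delta)\ge\delta/4$.*
3. *There is $C$, depending only on the class and its sizes, with the following property. Fix $h$. For almost every $\theta$ and all large $n$, some $\theta'\in\Theta$ has the same optimal bets at $h$ on every test of depth at most $n$, while its next-observation law after each action differs by at least $\exp(-Cn^{d+1})$ in total variation. Hence $\operatorname{Res}_n(\delta)\ge\exp(-Cn^{d+1})$.*

Thus, for a fixed history and rich action sequences, typical environments satisfy
$$\operatorname{Res}_n(\delta)=\Theta(\delta)+\exp\big(-\Theta(n^{d+1})\big).$$
Moreover, $\log\log(1/\operatorname{Res}_n(0))/\log n\to d+1$ for almost every environment. Part 3 shows that the limitation persists even if the decoder knows the model class.

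The exceptional environments cannot be removed.

**Proposition 1 (Rational environments have exponential resolution).** *If $\theta\in\Theta$ and $\mu_0$ are rational and $h$ is fixed, then $e^{-Cn}\le\operatorname{Res}_n(0)\le e^{-cn}$ for all large $n$ and all $\alpha\in\mathcal A^n$.*

## 5 Memory selected by the betting horizon

An observation made $j$ steps ago has exponentially small influence on the current belief. Theorem 1 shows that depth-$n$ bets detect this influence for $j$ far larger than $n$.

In a history of length $t$, the observation at *lag* $j$, for $0\le j<t$, is $o_{t-j}$. A *window* of length $j$ retains the last $j$ action–observation pairs, or the whole history if $t\le j$. *Random exploration* chooses actions independently and uniformly.

**Theorem 4 (Betting $n$ steps ahead ⇒ remembering $n^{d+1}$ steps back).** *Consider the partially observed class with $k\ge2$.*

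1. *For large $n$, there is a distribution $D_n^*$ on depth-$n$ tests, independent of $\theta$, with the following property. For every $\varepsilon>0$ there are $c,C,n_0$ such that, for $n\ge n_0$ and all $\theta$ outside a set of volume $\varepsilon$: if $h,h'$ differ only in the observation at lag $j\le cn^{d+1}$ and $M(h)=M(h')$, then the average regrets of any $M$-based policy on $D_n^*$ at $h$ and $h'$ sum to at least $e^{-C(j+1)}$.*
2. *For almost every $\theta$ there is $C$ such that, for all $n\ge1$, $\delta\in[0,1)$ and $\varepsilon\in(0,1)$, some policy with a window of length*
$$\Big\lceil C\big(1+\min\{n^{d+1},\log(1/\delta)\}+\log(1/\varepsilon)\big)\Big\rceil$$
*has regret at most $\delta$ on all tests of depth at most $n$ simultaneously, with probability at least $1-\varepsilon$ over a random-exploration history of any given length.*

Part 1 applies at every history and to every form of memory. It also gives the converse to part 2 for windows. Consider a window of length $j\le cn^{d+1}$ and the $|\mathcal O|$ histories that agree except at lag $j$. The policy has average regret below $\frac12e^{-C(j+1)}$ on at most one of them. Each has conditional probability at least $\zeta$, because the conditional law of that observation is a mixture of the laws $Z(\cdot\mid x)$.

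So, for small $\delta$ and any fixed failure probability below $\zeta$, the window needed on long histories in typical environments is
$$\Theta\big(\min\{n^{d+1},\ \log(1/\delta)\}\big).$$

## 6 Discussion

In typical environments, external lotteries are unnecessary, and the probability of a single future is not the limit of what fair bets reveal. The limit is set by the number of distinct polynomials that occur as event probabilities, which is $\exp(O(n^{d+1}))$. Our results show that this counting bound is attained, up to the constant in the exponent, as a bound on both precision and window length.

There are three limitations. First, the superexponential scale matters only when regret is comparably small; otherwise the regret terms dominate. Second, a random event can require an exponentially long description, and we do not claim efficient decoding. Third, the sharp exponent is proved outside a small set that may depend on $n$. The almost-everywhere statement loses logarithmic factors, and we do not know whether they can be removed.

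## Appendix A: Scalars inside matrix products

In this appendix, the coordinates of $\theta$ are indeterminates and $\mathbb K=\mathbb Q(\theta)$. Let $V_{a,\ell}$ be the set of integer combinations of the matrices $H_y$, $y\in\mathcal O^\ell$, under the constant action $a$. Then $V_{a,\ell}V_{a,\ell'}\subseteq V_{a,\ell+\ell'}$. Also $T_a^\ell\in V_{a,\ell}$, since $\sum_oZ_o=I$. Write $E_{xy}$ for the matrix units.

**Lemma 1 (Spanning).** *For each $a$, the set $V_{a,2k}$ spans $\mathbb K^{k\times k}$.*

*Proof.* It suffices to find one real specialization, not necessarily in $\Theta$, at which it spans. Take $Z_1=E_{11}$, which is automatic in the fully observed class. Take $T=T_a=(2I+S)/3$, where $S$ is the cyclic shift.

For $1\le i\le k$, $0\le j<k$ and $l=2k-i-j\ge1$, the span contains
$$T^iE_{11}T^lE_{11}T^j=(T^l)_{11}\,(T^ie_1)(e_1^\top T^j).$$
Here $(T^l)_{11}>0$, the matrix $T$ is invertible, and $e_1$ is cyclic for $T$ and $T^\top$. These matrices therefore span. ∎

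**Lemma 2 (Independent scalar multipliers).** *There are an integer $L_0$, actions $a_1,\dots,a_d$, algebraically independent $u_1,\dots,u_d\in\mathbb K$, and nonzero matrices $N_i$ such that both $N_i$ and $u_iN_i$ belong to $V_{a_i,L_0}$.*

*Proof.* For a tuple $X$ of $k^2$ matrices, let $\Delta(X)$ be the determinant of the $k^2\times k^2$ array of their entries. Call $\Delta(X')/\Delta(X)$ *admissible* if all matrices in $X$ and $X'$ lie in one $V_{a,\ell}$ and $\Delta(X)\ne0$. Let $F\subseteq\overline{\mathbb K}$ be the algebraic closure of the field generated by the admissible ratios.

**Step 1: every coordinate of $\theta$ lies in $F$.** Fix $a$, write $T=T_a$, and choose a basis $(x_i)$ from $V_{a,2k}$. Let $N\in V_{a,j}$ and $z\in\mathbb Z$. The tuples $(zT^jx_i-x_iN)_i$ and $(T^jx_i)_i$ give the admissible ratio
$$\det(z\,\mathrm{id}-\Phi),\qquad\text{where }\Phi(x)=T^{-j}xN .$$
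By interpolation, the characteristic polynomial of $\Phi$ has coefficients in $F$. If $vN=\lambda v$, then $\Phi(\mathbf 1v)=\lambda\mathbf 1v$, since $T\mathbf 1=\mathbf 1$. Hence every eigenvalue of $N$ lies in $F$.

Let $\mathcal R$ be the $F$-span of $\bigcup_{j\ge1}V_{a,j}$. It is an algebra whose elements all have traces in $F$. By Cayley–Hamilton, it contains $I$ and $T^{-1}$, and hence each $Z_o=T^{-1}(TZ_o)$.

It also contains every $E_{xx}$. This is immediate in the fully observed class. In the other class, Newton's identities put the diagonal entries of $Z_1$ in $F$. These entries are distinct, so each $E_{xx}$ is a polynomial in $Z_1$ over $F$. Thus $Z(o\mid x)=\operatorname{tr}(E_{xx}Z_o)\in F$.

The eigenvalue $1$ of $T$ is simple. Its projector $\mathbf 1\sigma$, where $\sigma$ is the stationary row vector, is therefore a polynomial in $T$ over $F$. Consequently $F$ contains
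$$\sigma_x=\operatorname{tr}(\mathbf 1\sigma E_{xx})\ne0,\qquad \sigma_xT_{xy}=\operatorname{tr}(\mathbf 1\sigma E_{xx}TE_{yy}),$$
and so contains $T_{xy}$.

It follows that there are $d$ algebraically independent admissible ratios $u_i=\Delta(X_i')/\Delta(X_i)$. Let $a_i$ be their actions.

**Step 2: realizing the ratios.** Consider the Capelli polynomial
$$\operatorname{Cap}(X;Y)=\sum_{\varpi\in S_{k^2}}\operatorname{sgn}(\varpi)\,x_{\varpi(1)}y_1\cdots x_{\varpi(k^2)}y_{k^2}.$$
It is alternating and multilinear in $k^2$ elements of a $k^2$-dimensional space. So it equals $\Delta(X)\Gamma(Y)$ for a multilinear matrix-valued function $\Gamma$.

This function is nonzero. To see this, let $x_j=E_{r_jc_j}$ enumerate the matrix units and set $y_j=E_{c_jr_{j+1}}$, with $r_{k^2+1}=1$. Only the identity permutation contributes, and its term is nonzero.

By Lemma 1 and multilinearity, we can choose $Y_i$ with entries in $V_{a_i,2k}$ and $\Gamma(Y_i)\ne0$. Then
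$$\operatorname{Cap}(X_i';Y_i)=u_i\operatorname{Cap}(X_i;Y_i)\neq0 .$$
Multiply both sides by a power of the invertible matrix $T_{a_i}$ to reach a common length $L_0$. ∎

Set $L=L_0+4k$. Call $\theta\in\Theta$ *regular* if:

- each $T_a$ is invertible and each $V_{a,2k}$ spans $\mathbb R^{k\times k}$;
- each $N_i$ is nonzero, and $u=(u_1,\dots,u_d)$ is defined with nonzero Jacobian determinant;
- when $k\ge2$, no two vectors $Z(o\mid\cdot)$ are proportional.

Algebraically independent rational functions over $\mathbb Q$ have a Jacobian that is not identically zero. The regular parameters therefore form an open set of full volume.

## Appendix B: Predictive laws avoid lattices

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a nonzero real polynomial $P$ of total degree at most $D$ and a cube $Q\subset\mathbb R^d$, it gives
$$\big|\{x\in Q:|P(x)|\le\lambda\sup_Q|P|\}\big|\le4d\,\lambda^{1/D}|Q|. \tag{2}$$

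**Lemma 3 (Integer polynomials reach every scale).** *Fix $d,R\ge1$. There are $c_1,C_1>0$ such that the following holds for all $B\ge C_1$ and integers $m\ge C_1$. For all $u\in[-R,R]^d$ outside a set of measure $C_1e^{-c_1B}$, and every $y\in[0,c_1m^{d+1}]$, some integer polynomial $P$ satisfies*
$$e^{-y-3Bm}\le|P(u)|\le e^{-y}.$$
*It has degree at most $2m$ in each variable, and its absolute coefficients sum to at most $e^{C_1m}$.*

*Proof.* For $j\le m$, let $\mathcal P_j$ consist of the nonzero integer polynomials with degree at most $j$ in each variable and coefficients at most $2^m$ in absolute value. By pigeonhole, at each $u\in[-R,R]^d$ some $P\in\mathcal P_j$ has
$$|P(u)|\le e^{Cm}2^{-m(j+1)^d}.$$
For $i\ge0$, put $j_i=\lceil C_2(i+1)^{1/d}\rceil$, with $C_2\ge1$ large enough that this bound is below $e^{-im}$ when $j=j_i$. Let $I$ be the largest $i$ with $j_i\le m$. Then $cm^d\le I<m^d$.

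Say that $i\le I$ is *missed* at $u$ if no $P\in\mathcal P_{j_i}$ satisfies
$$e^{-(i+B)m}\le|P(u)|\le e^{-im}.$$

**Step 1: each scale is rarely missed.** Suppose $i$ is missed at $u$, and choose $P\in\mathcal P_{j_i}$ with $|P(u)|<e^{-im}$. By Chebyshev's extremal theorem, the supremum of a univariate polynomial's absolute value on an interval of length $4$ is at least that of its leading coefficient. Applying this one variable at a time gives $\sup_{u+[-2,2]^d}|P|\ge1$.

Hence some cube $Q_u$ centered at $u$, of side at most $4$, has $\sup_{Q_u}|P|=e^{-im}$. At every point of $Q_u$ where $i$ is missed, $|P|<e^{-Bm}\sup_{Q_u}|P|$. By (2), these points occupy a fraction at most $4d\exp(-Bm/(dj_i))$ of $Q_u$.

Besicovitch's covering theorem gives a subfamily of these cubes that covers the missed set with overlap bounded in terms of $d$. For $B\ge2d$, the missed set therefore has measure at most
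$$Ce^{-Bm/(dj_i)}\le Ce^{-B/(2d)}e^{-m/j_i}\le C'e^{-B/(2d)}\,\frac{i+1}{m^d}.$$
We used $m/j_i\ge1$ and $e^{-x}\le d!\,x^{-d}$.

**Step 2: products fill the gaps.** By Markov's inequality, outside a set of measure $Ce^{-B/(2d)}$,
$$\sum_{i\le I,\ i\text{ missed}}\frac1{i+1}<\frac12 .$$
At such a point and for each $i\le I$, fewer than half of $0,\dots,i$ are missed. As in Schnirelmann's sumset argument, we can then write $i=i'+i''$ with neither summand missed. The product of the corresponding polynomials has absolute value in $[e^{-(i+2B)m},e^{-im}]$ at $u$, and obeys the stated size bounds. Take $i=\lceil y/m\rceil$. ∎

**Lemma 4 (Distance from lattices).** *Fix $\rho>0$ and a compact set $\mathcal K$ of regular parameters. There are $c,C>0$ such that the following holds for $B\ge C$ and $n\ge CB$. For all $\theta\in\mathcal K$ outside a set of volume $Ce^{-cB}$, every belief, and every $\rho$-rich $\alpha$, the law $p$ has $s:=\|p\|_2\le e^{-cn}$ and*
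$$\operatorname{dist}_2(\tau p,\mathbb Z^\Omega)\ge e^{cn}\qquad\text{whenever }\ s^{-1.1}\le|\tau|\le\exp\big(c(n/B)^{d+1}\big).$$

*Proof.* Put $m=\lfloor c_2n/B\rfloor$, where $c_2$ will be a small constant. The map $u$ is bounded on $\mathcal K$ and is a local diffeomorphism near it. So the conclusion of Lemma 3 holds at $u(\theta)$ outside a subset of $\mathcal K$ of volume $Ce^{-cB}$. This subset does not depend on the belief or on $\alpha$.

For each $i\le d$, reserve $2m$ runs of length $L$ with action $a_i$, all disjoint. Call them *slots*. This is possible if $2dm\le\rho n$. For $w\in\Omega$, let $\Omega_w$ be the words agreeing with $w$ outside the slots. Then $|\Omega_w|\le e^{Cm}$.

**Step 1: realizing polynomials.** By spanning, $N_i\ne0$ and compactness, every row $v$ and column $z$ satisfy
$$\max_{y,y'\in\mathcal O^{2k}}|vH_yN_iH_{y'}z|\ge c\|v\|\|z\|,$$
where the words use action $a_i$. Start from the product $p(w)=bH_w\mathbf 1$. One slot at a time, replace its factor by a maximizing $H_yN_iH_{y'}$. The factor removed has bounded norm, so each replacement reduces the absolute value by at most a constant factor. The resulting number $G_w$ satisfies
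$$e^{-Cm}p(w)\le|G_w|\le e^{Cm}.$$

Replacing $N_i$ by $u_iN_i$ in $\beta_i$ of its slots, for each $i$, multiplies $G_w$ by $u^\beta$. Expand all these matrices into words. For each polynomial $P$ from Lemma 3, this gives
$$G_wP(u)=\sum_{w'\in\Omega_w}f(w')p(w'),\qquad f\text{ integer-valued},\quad\|f\|_1\le e^{Cm}. \tag{3}$$

**Step 2: choosing the scale.** Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Let $0<\tau\le\exp(c_1m^{d+1}/2)$; negative $\tau$ follows by symmetry. Apply Lemma 3 with $y=\max\{0,\log(2\tau|G_w|)\}$, which is in range for large $m$. Then
$$e^{-CBm}\min\{1,\tau p(w)\}\le|\tau G_wP(u)|\le\tfrac12 .$$
By (3) and subadditivity of $\langle\cdot\rangle$,
$$|\tau G_wP(u)|=\langle\tau G_wP(u)\rangle\le e^{Cm}\Big(\sum_{w'\in\Omega_w}\langle\tau p(w')\rangle^2\Big)^{1/2}.$$
Square and sum over $w$. Each $w'$ is counted at most $e^{Cm}$ times, so
$$\operatorname{dist}_2(\tau p,\mathbb Z^\Omega)^2\ge e^{-CBm}\sum_w\min\{1,\tau p(w)\}^2\ge e^{-CBm}\min\{\tau s,\ s/p_{\max}\}^2 , \tag{4}$$
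where $p_{\max}=\max_wp(w)$.

**Step 3: many comparable futures.** Each observation has conditional probability at most $1-\zeta$. Hence $s^2\le p_{\max}\le(1-\zeta)^n$. Changing one observation multiplies a word's probability by at least $\zeta^2$. Changing each subset of positions in a most likely word therefore gives
$$s^2\ge p_{\max}^2(1+\zeta^4)^n .$$
For $\tau\ge s^{-1.1}$, the squared minimum in (4) is thus at least $e^{c_3n}$, where $c_3>0$ depends only on $\mathcal K$. Choose $c_2$ so that $CBm\le c_3n/2$. ∎

## Appendix C: Proof of Theorem 1

**Lemma 5 (Lattice avoidance ⇒ separation).** *There are absolute constants $c_0,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\Lambda=\log^{10}(1/\eta)$. Let $p$ be a law on a finite set $\Omega$ with $s:=\|p\|_2\le1/\Lambda$ and*
$$\operatorname{dist}_2(\tau p,\mathbb Z^\Omega)\ge\Lambda\qquad\text{for }s^{-1.1}\le|\tau|\le\eta^{-2}.$$
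*Then the separation bound of Theorem 1 holds for all $p'$ and $A$ with $r\ge\eta$.*

*Proof.* All constants in this proof are absolute. The notation $o(1)$ is uniform as $\eta\to0$, which also forces $s\to0$.

Let $g=p'-p$, and choose $\chi\in\{\pm1\}$ with $\chi g(A)\ge0$. Take independent uniform variables $U_w\in[0,1]$, and set
$$W_t=\{w:U_w\le t+\tfrac14\mathbf 1_A(w)\},\qquad X_t=p(W_t)-\tfrac12,\qquad Y_t=\chi g(W_t)/r .$$
Write $X,Y$ for these variables when $t$ is independent and uniform on $[\frac18,\frac58]$. All inclusion probabilities lie in $[\frac18,\frac78]$, and
$$\mathbb EX_t=t-t_0,\qquad t_0=\tfrac12-\tfrac14p(A)\in[\tfrac14,\tfrac12].$$

**Step 1: the laws often disagree by order $r$.** Since $g(\Omega)=0$, the mean of $Y_t$ is $|g(A)|/(4r)\ge0$. Its variance $v$ lies between $\frac7{64}\|g\|_2^2/r^2$ and $\frac14$. Hence $\mathbb EY_t+\sqrt v\ge\frac14$ and $\mathbb EY_t^2\le1$.

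The centered sum $S=Y_t-\mathbb EY_t$ has $\mathbb ES^4\le13v^2$. Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge c\sqrt v$, and Paley–Zygmund then gives $\Pr(S\ge c\sqrt v)\ge c$. So there is an absolute $\beta\in(0,1/100]$ with
$$\Pr(5\beta\le Y_t\le1/\beta)\ge\beta\qquad\text{for every }t\in[\tfrac18,\tfrac58]. \tag{5}$$

Put $\gamma=\beta r$. If $-\chi X\in[\gamma,2\gamma]$ and $Y\ge3\beta$, the event $W$ separates $p,p'$ with margin $\gamma$. It suffices to show that this happens with probability at least $c\gamma$.

**Step 2: coarse intervals.** Let $\sigma=s^{1.4}$. We claim that every interval $J\subseteq[-\frac1{20},\frac1{20}]$ of length $\sigma$ satisfies
$$\Pr(X\in J,\ 4\beta\le Y\le2/\beta)\ge\beta\sigma/8. \tag{6}$$

Let $x$ be the center of $J$. Set $t_-=t_0+x-s^{0.9}$ and $\nu_w=t_-+\frac14\mathbf 1_A(w)$. Given $W_{t_-}$, each remaining $w$ enters by time $t_-+\Delta$ independently with probability $\Delta/(1-\nu_w)$. The increments of $X$ and $Y$ therefore have conditional means $\Delta\kappa$ and $\Delta\kappa'$, where
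$$\kappa=\sum_{w\notin W_{t_-}}\frac{p(w)}{1-\nu_w},\qquad\kappa'=\frac\chi r\sum_{w\notin W_{t_-}}\frac{g(w)}{1-\nu_w}.$$
Their conditional variances are at most $8\Delta s^2$ and $8\Delta$.

Unconditionally, $\kappa$ has mean $1$ and variance at most $16s^2$. Likewise $\kappa'$ has mean $0$ and variance at most $16$, and $\operatorname{Var}X_{t_-}\le s^2/4$. By Chebyshev's inequality and (5), with probability at least $\beta/2$,
$$|\kappa-1|\le\tfrac12,\quad|\kappa'|\le s^{-0.1},\quad\tfrac12s^{0.9}\le x-X_{t_-}\le2s^{0.9},\quad5\beta\le Y_{t_-}\le1/\beta .$$

On this event, the values $\Delta$ with $|X_{t_-}+\Delta\kappa-x|\le\sigma/4$ form an interval of length at least $\sigma/3$ inside $(0,5s^{0.9})$. For each such $\Delta$, the conditional variance of $X_{t_-+\Delta}$ is $O(s^{2.9})=o(\sigma^2)$. The increment of $Y$ has conditional mean and variance $o(1)$. The event in (6) thus has conditional probability at least $\frac12$. Integrating over $t$, whose density is $2$, proves (6).

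If $\gamma\ge\sigma$, the interval $-\chi[\gamma,2\gamma]$ lies in $[-\frac1{20},\frac1{20}]$ and contains at least $\gamma/(2\sigma)$ disjoint intervals of length $\sigma$. Then (6) finishes the proof. Assume from now on that $\gamma<\sigma$.

**Step 3: fine intervals.** Choose $\psi,\omega:\mathbb R\to[0,1]$ such that:

- $\psi$ is supported in $[1,2]$ and $\int\psi\ge\frac12$;
- $\omega$ is supported in $[3\beta,3/\beta]$ and equals $1$ on $[4\beta,2/\beta]$;
- both Fourier transforms are $O(e^{-c\sqrt{|\xi|}})$.

Such functions are obtained by convolving an interval's indicator with the uniform densities on $[-a/j^2,a/j^2]$, $j\ge1$, for small $a$. Define
$$F_t(z)=\gamma^{-1}\,\mathbb E\Big[\psi\Big(\frac{-\chi(X_t-z)}{\gamma}\Big)\,\omega(Y_t)\Big],$$
and let $F$ be the average of $F_t$ over $t$. The desired probability is at least $\gamma F(0)$.

Applying (6) to $J=[-\sigma/2,\sigma/2]$ gives $\int_{-3\sigma}^{3\sigma}F\ge\beta\sigma/16$. So $F(z_0)\ge\beta/96$ for some $|z_0|\le3\sigma$. It remains to show that $F(z_0)-F(0)=o(1)$.

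If $|t-t_0|>s^{0.9}$ and $|z|\le3\sigma$, Hoeffding's inequality gives
$$F_t(z)\le\gamma^{-1}\Pr(|X_t|\le5\sigma)\le2(\beta\eta)^{-1}\exp(-s^{-0.2}/2)=o(1), \tag{7}$$
because $s^{-0.2}\ge\log^2(1/\eta)$.

For every $t$, Fourier inversion gives
$$|F_t'(z)|\le2\pi\iint|\tau|\,|\hat\psi(\gamma\tau)|\,|\hat\omega(\xi)|\;\big|\mathbb Ee^{2\pi i(\tau X_t+\xi Y_t)}\big|\,d\tau\,d\xi . \tag{8}$$
For $\nu\in[\frac18,\frac78]$, we have $|1-\nu+\nu e^{2\pi ix}|\le e^{-\langle x\rangle^2/2}$. By independence, the last factor in (8) is at most
$$\exp\Big(-\tfrac12\operatorname{dist}_2\big(\tau p+\xi\chi g/r,\ \mathbb Z^\Omega\big)^2\Big).$$

The region $|\tau|\le s^{-1.1}$ contributes $O(s^{-2.2})$ to (8). Without its last factor, the whole integral is $O(\eta^{-2})$. Each remaining region gains enough to contribute $O(1)$:

- If $s^{-1.1}\le|\tau|\le\eta^{-2}$ and $|\xi|\le\Lambda/2$, the distance is at least $\Lambda/2$, because $\|g/r\|_2\le1$. The gain is $e^{-\Lambda^2/8}$.
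- If $|\xi|>\Lambda/2$, the decay of $\hat\omega$ gains $O(e^{-c\sqrt\Lambda})$.
- If $|\tau|>\eta^{-2}$, then $\gamma|\tau|\ge\beta/\eta$, and the decay of $\hat\psi$ gains $O(e^{-c/\sqrt\eta})$.

Thus $|F_t'|=O(s^{-2.2})$. Use this for $|t-t_0|\le s^{0.9}$ and (7) elsewhere:
$$|F(z_0)-F(0)|=O\big(s^{0.9}\cdot s^{1.4}\cdot s^{-2.2}\big)+o(1)=o(1).$$
Hence $F(0)\ge\beta/200$ for small $\eta$, and we may take $c_0=\beta^2/200$. ∎

*Proof of Theorem 1.* Choose a compact set $\mathcal K$ of regular parameters with volume at least $1-\varepsilon/2$. Choose a constant $B$ for which the exceptional set in Lemma 4 has volume at most $\varepsilon/2$, and let $\Theta_n$ be the rest of $\mathcal K$. With $c$ from that lemma, put
$$\eta_n=\exp\big(-\tfrac c2(n/B)^{d+1}\big).$$
Then $\log^{10}(1/\eta_n)$ is polynomially bounded in $n$, so Lemma 5 applies for large $n$.

For the almost-everywhere statement, take $B=C'\log n$ with $C'$ large enough to make the exceptional volumes summable. Apply Borel–Cantelli on each member of a compact exhaustion of the regular set. ∎

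## Appendix D: Proofs of Theorems 2 and 3 and Proposition 1

*Proof of Theorem 2.* Fix $(h,\alpha,A)$, and let $\delta_*$ be the average regret under $p$. By construction, the average regret under $\hat p$ is also at most $\delta_*$. Define $r$ using $p'=\hat p$. If $r\ge\eta_n$, Theorem 1 and (1) give $2\delta_*\ge2(c_0r)^2$. In all cases,
$$(\hat p(A)-p(A))^2\le r^2\le c_0^{-2}\delta_*+\eta_n^2 .$$
Take expectations. ∎

The converse bounds use a count of tests. For a test $(\alpha,W)$ of depth at most $n$, let
$$z_{\alpha,W}(\theta)=2\sum_{w\in W}H_w\mathbf 1-\mathbf 1 .$$
The optimal bet at belief $b$ is given by the sign of $bz_{\alpha,W}$. Each entry of $z_{\alpha,W}$ is an integer polynomial in $\theta$ of degree at most $2n$, with coefficients at most $e^{Cn}$ in absolute value. There are at most $(2n+1)^d$ monomials, so
$$\#\{z_{\alpha,W}:|\alpha|\le n\}\le\exp(Cn^{d+1}). \tag{9}$$

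*Proof of Theorem 3.* **Part 1.** Let $p'$ be as in the definition of resolution, and take $A=\{w:p'(w)>p(w)\}$. Then $r\ge\operatorname{TV}(p,p')$. If $r\ge\eta_n$, Theorem 1 supplies an event with separation margin $c_0r$, and (1) gives $\delta\ge c_0r$.

**Part 2.** Move $p$ toward the point mass at its least likely outcome until $\operatorname{TV}(p,p')=\delta/4$. Whenever a $p$-optimal policy errs under $p'$, the margin under $p'$ is at most $\delta/4$. Its regret is therefore at most $\delta$.

**Part 3.** The unnormalized belief at $h$ is a fixed polynomial vector in $\theta$. By (9), the optimal bets at $h$ are given by the signs of at most $\exp(Cn^{d+1})$ polynomials, each of degree $O(n+|h|)$.

Choose a direction $\mathbf e\in\mathbb R^d$ as follows. In the partially observed class, it raises every $Z(1\mid x)$ and lowers every $Z(2\mid x)$ at unit rate. In the fully observed class, it does the same to every $T_a(x,1)$ and $T_a(x,2)$.

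A nonzero polynomial of degree $D$ has at most $D$ roots on almost every line parallel to $\mathbf e$. By Fubini, the parameters $\theta$ for which it vanishes somewhere on $[\theta,\theta+\lambda\mathbf e]$ have volume $O(D\lambda)$. Take $\lambda_n=\exp(-C'n^{d+1})$ with $C'$ large. A union bound and Borel–Cantelli show that, for almost every $\theta$ and all large $n$, the point $\theta'=\theta+\lambda_n\mathbf e\in\Theta$ gives all these polynomials the same signs as $\theta$.

For each $a$, the derivative of $\Pr(o=1\mid h,a)$ along $\mathbf e$ is a rational function of $\theta$. It is identically $1$ in the fully observed class. In the other class, it equals $1$ wherever $Z(\cdot\mid x)$ does not depend on $x$. So it is nonzero almost everywhere. The two predictions then differ by at least $c(\theta,h)\lambda_n$, which exceeds $\exp(-2C'n^{d+1})$ for large $n$. ∎

*Proof of Proposition 1.* The numbers $p(W)$ have a common denominator $D\le e^{Cn}$. Each therefore equals $\frac12$ or is at distance at least $1/(2D)$ from it. If $\operatorname{TV}(p,p')=1/(4D)$, every $p'$-optimal policy is also $p$-optimal. This gives the lower bound.

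For the upper bound, we adapt the argument of Kurz (2018) to allow ties. Suppose $p,p'$ share an optimal policy, and sort the outcomes by decreasing $p'(w)/p(w)$. The points $(p(W),\,p'(W)-p(W))$, for initial segments $W$, define a concave piecewise linear function on $[0,1]$. It vanishes at both ends and has maximum $\operatorname{TV}(p,p')$.

The longest initial segment with $p(W)<\frac12$ has $p(W)\ge\frac12-p_{\max}$ and $p'(W)\le\frac12$. By concavity,
$$\big(\tfrac12-p_{\max}\big)\operatorname{TV}(p,p')\le p'(W)-p(W)\le p_{\max}\le(1-\zeta)^n .\qquad∎$$

## Appendix E: Proof of Theorem 4

**Part 1.** Fix an action $a$, and extend $a^{2k}$ to a rich sequence $\alpha$ as in Section 3. To draw a test from $D_n^*$, choose $y\in\mathcal O^{2k}$ uniformly, let $A_y$ be the event that the future begins with $y$, and draw $W\sim D_{A_y}$.

Let $\theta\in\Theta_n\subseteq\mathcal K$, as in the proof of Theorem 1. Suppose $h,h'$ have observations $o\ne o'$ at lag $j$. Let $v$ be their common latent distribution just before that observation; its entries are at least $\zeta$. Their final beliefs are
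$$b=\lambda\,vZ_oH,\qquad b'=\lambda'\,vZ_{o'}H,$$
where $\lambda,\lambda'\ge1$ are normalizing factors and $H$ is a product of $j$ one-step matrices.

On $\mathcal K$, these matrices have least singular value bounded below. The distance from $vZ_o$ to the line through $vZ_{o'}$ is also bounded below, by regularity and compactness. Hence $\|b-b'\|\ge e^{-C(j+1)}$.

The vectors $H_y\mathbf 1$ span $\mathbb R^k$. After enlarging $C$, some $y$ therefore satisfies
$$|p(A_y)-p'(A_y)|=|(b-b')H_y\mathbf 1|\ge e^{-C(j+1)},$$
where $p,p'$ are the laws at $h,h'$. This is at least $\eta_n$ if $j\le cn^{d+1}$ with $c$ small and $n$ large. Since $M(h)=M(h')$, the policy makes the same bets at both histories. By Theorem 1 and (1), its two average regrets sum to at least
$$2c_0^2\,|\mathcal O|^{-2k}e^{-2C(j+1)} .$$

**Part 2.** Let $\theta$ be regular. For histories that fit in the window, bet optimally. Otherwise let $H$ be the product over the last $j$ action–observation pairs, and bet optimally for the belief proportional to $\mathbf 1^\top H$.

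Every one-step matrix has entries in $[\zeta^2,1]$. By Birkhoff (1957), such a matrix maps the nonnegative cone to a set of bounded Hilbert diameter and contracts the Hilbert metric by a factor below $1$ depending only on $\zeta$. The belief used is thus within $Ce^{-cj}$ of the true belief. Regret is at most $Ce^{-cj}$ on every test, so a window of $C(1+\log(1/\delta))$ suffices.

For the other bound, call a vector *settled* if its entries are all nonnegative or all nonpositive. If $Hz_{\alpha,W}$ is settled, the policy's bet on $(\alpha,W)$ is optimal whatever the earlier history was. Multiplying on the left by a nonnegative matrix keeps a vector settled.

We claim that there is $L'$ such that every $z\in\mathbb R^k$ is settled by some word of $L'$ action–observation pairs. By Perron–Frobenius, the normalized powers of $H_{a,1}$ converge to $xv$ for a positive column $x$ and a positive row $v$. By spanning and compactness, every unit vector $z$ has a word $y$ of length $2k$ with $|vH_yz|\ge c$. Then $H_{a,1}^iH_yz$ is settled for a large $i$ independent of $z$. This proves the claim.

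Now reveal the history backward in blocks of length $L'$. The entry bounds above show that, given the rest of the history, each value of a block has conditional probability at least
$$\kappa=\big(\zeta^2/(|\mathcal A||\mathcal O|)\big)^{L'}.$$
A fixed $z$ therefore remains unsettled after $j$ steps with probability at most $(1-\kappa)^{\lfloor j/L'\rfloor}$. By (9), the probability that some test of depth at most $n$ remains unsettled is at most
$$\exp(Cn^{d+1})\,(1-\kappa)^{\lfloor j/L'\rfloor}.$$
This is at most $\varepsilon$ once $j\ge C'(n^{d+1}+\log(1/\varepsilon))$. Taking the shorter of the two windows completes the proof. ∎
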